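# Conforming normal fields for the deep first-order system least squares method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep First-Order System Least Squares (FOSLS) method of Bersetche and Borthagaray imposes Neumann conditions through a unit vector field that extends the outward normal and may be discontinuous. We determine the Lipschitz domains on which this field can be chosen so that all the neural network fluxes lie in $H(\operatorname{div})$ and satisfy the boundary condition. In the plane, this is possible exactly when the normal is of class $H^{1/2}$, which is the Weil–Petersson condition. In dimension $d\ge3$, it is possible exactly when a trace inequality for the symmetric gradient holds with constant one. In those dimensions, a polyhedron admits such a field if and only if no two Neumann faces meet at a convex edge. The exterior of a convex body always admits one, while its interior does if and only if the normal is of class $H^{1/2}$. Whenever such a field exists, it can be chosen so that the fluxes are dense and the method converges.

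## 1. Introduction

Neural network methods for PDEs either penalize the boundary conditions or build them into the trial functions. The second approach goes back to [18]. For Dirichlet conditions, it amounts to multiplying the network by a function that vanishes on the boundary [2, 24]. Neumann conditions are harder to treat in this way. First-order formulations [5, 19] help, because the flux is then an unknown and the condition becomes algebraic.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with outward normal $\nu$. Let $\Gamma_N\subset\partial\Omega$ be relatively open, and assume that $\Gamma_D=\partial\Omega\setminus\Gamma_N$ has nonempty relative interior. We consider the system
$$
\phi-A\nabla u=0,\quad -\operatorname{div}\phi+Bu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \phi\cdot\nu=0\ \text{ on }\Gamma_N. \tag{1.1}
$$
Here $A$ is bounded, symmetric and uniformly positive definite, $B$ is a first-order differential operator with bounded coefficients, and $f\in L^2(\Omega)$. Bersetche and Borthagaray [3] minimize a Monte Carlo approximation of
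$$
\mathcal L(u,\phi)=\|\phi-A\nabla u\|_{L^2(\Omega)}^2+\|\operatorname{div}\phi-Bu+f\|_{L^2(\Omega)}^2, \tag{1.2}
$$
using fluxes of the form
$$
\phi=\psi-\frac{\psi\cdot n}{1+d_N}\,n. \tag{1.3}
$$
Above, $\psi$ is a neural network, $d_N$ is a distance-like function to $\Gamma_N$, and $n$ is a fixed field with $|n|=1$ in $\Omega$ and $n=\nu$ on $\Gamma_N$.

The description of the method in [3] explicitly allows $n$ to be discontinuous. This freedom is needed as soon as $\Gamma_N$ has a corner. The convergence analysis, on the other hand, assumes that $n$ is smooth and that the exact flux can be approximated by fields of the form (1.3). We therefore ask: *on which domains is there a unit field $n$, however irregular, for which the fluxes (1.3) are admissible in (1.2) and approximate every admissible flux?*

The following table gives the answer. Each entry is necessary and sufficient, both for admissibility alone and for admissibility together with approximation.

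| Neumann boundary | $d=2$ | $d\ge3$ |
|---|---|---|
| polyhedral | no corner | no convex edge |
| boundary of a convex body, $\Omega$ inside | $\nu\in H^{1/2}$ | $\nu\in H^{1/2}$ |
| boundary of a convex body, $\Omega$ outside | $\nu\in H^{1/2}$ | no condition |
| arbitrary Lipschitz | $\nu\in H^{1/2}$ | inequality (1.4) |

The last entry refers to the estimate
$$
\int_{\Gamma_N}v\cdot\nu\le\int_\Omega\lambda_{\max}(\mathcal Ev)+C\|v\|_{L^2(\Omega)} \tag{1.4}
$$
for smooth vector fields $v$ vanishing near $\Gamma_D$, where $\mathcal Ev$ is the symmetric part of $\nabla v$. Thus, in three dimensions, no field works for two adjacent Neumann faces of a cube. In contrast, discontinuous fields handle reentrant edges and arbitrary convex obstacles.

The reason for the dependence on the dimension is that (1.3) requires $\operatorname{div}(n\otimes n)\in L^2$. In the plane, this quantity controls the whole gradient of $n\otimes n$. For a smooth unit field in $\mathbb R^3$, one has
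$$|\operatorname{div}(n\otimes n)|^2=(\operatorname{div}n)^2+|n\times\operatorname{curl}n|^2 .$$
In the language of liquid crystals, splay and bend are controlled while twist is free.

Difficulties at Neumann corners have been observed before. Göschel, Götschel and Ruprecht [15] report instabilities for the construction in [24], and show that the normalized distance functions it uses cannot be $C^1$ on a planar L-shaped domain. They propose alternative planar constructions, as do Dong and Zhang [12]. Other $H(\operatorname{div})$-conforming networks are built in [20, 26]. We are not aware of an earlier characterization of the domains on which (1.3) can be used, or of an obstruction that covers discontinuous auxiliary fields.

The closest analytical work we know is that of Peletier and Veneroni [21]. They prove $H^1$ regularity for planar projection fields with divergence in $L^2$ that solve an eikonal equation on a $C^2$ domain. Our planar argument starts from a variant of that observation. Inequality (1.4) is an analogue of the scalar trace inequality with constant one from capillarity theory, where interior spheres [14] and convex wedges [9] play similar roles. The duality between stress fields and trace bounds appears, for example, in [22]. Other borrowed tools are credited where they are used.

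**Organization of the paper.** Section 2 describes the flux classes and reduces their conformity to a condition on $n\otimes n$. Section 3 proves the criterion (1.4), the density of the fluxes and the convergence of the method. Section 4 establishes the geometric entries of the table. Section 5 contains examples, including a sharp blow-up rate for trained normal fields, and Section 6 collects some final remarks.

## 2. Description of the flux classes

### 2.1. Strong imposition of Neumann conditions

Let $\mathcal T$ be the set of functions in $C_c^\infty(\mathbb R^d)$ whose support does not meet $\Gamma_D$, and let $H^1_D$ be its closure in $H^1(\Omega)$. The space of admissible fluxes is
$$
H_N(\operatorname{div})=\Big\{\phi\in H(\operatorname{div};\Omega):\ \int_\Omega\phi\cdot\nabla w+w\operatorname{div}\phi=0\quad\forall w\in\mathcal T\Big\}.
$$
It is closed and stable under multiplication by Lipschitz functions. It contains the Lipschitz fields vanishing on $\Gamma_N$ and the $H(\operatorname{div})$ fields vanishing near $\overline{\Gamma_N}$. We assume that the partition of the boundary is regular, in the sense that
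$$
w\in H^1(\Omega),\quad w=0\ \text{ a.e. on }\partial\Omega\setminus\overline{\Gamma_N}\quad\Longrightarrow\quad w\in H^1_D. \tag{2.1}
$$
This holds if $\Gamma_N$ is a union of boundary components or has a Lipschitz interface with $\Gamma_D$. We only need it for density and convergence.

As in [3], $d_D$ and $d_N$ are nonnegative Lipschitz functions on $\overline\Omega$ that vanish exactly on $\Gamma_D$ and $\overline{\Gamma_N}$, respectively. A *network* is a scalar or vector function
$$\psi(x)=\sum_{j=1}^k b_j\,\sigma(a_j\cdot x+c_j)$$
of arbitrary width $k$, where $\sigma$ is smooth, bounded and nonconstant. Networks approximate every smooth function in $C^1(\overline\Omega)$ [16].

**Definition 2.1 (conforming and complete fields).** A measurable field $n:\Omega\to\mathbb S^{d-1}$ is *conforming* if the flux (1.3) belongs to $H_N(\operatorname{div})$ for every network $\psi$. It is *complete* if, in addition, these fluxes are dense in $H_N(\operatorname{div})$.

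We do not prescribe boundary values for $n$. As we show below, conformity determines them up to sign, and the sign does not affect (1.3).

### 2.2. Relaxed fields

Let $\mathcal K$ be the set of symmetric positive semidefinite $d\times d$ matrices of trace one. This is the convex hull of the matrices $n\otimes n$ with $|n|=1$. We use the Frobenius norm, so that $|Q|\le1$ on $\mathcal K$. The divergence of a matrix field is taken row by row.

**Definition 2.2 (relaxed field).** A measurable map $Q:\Omega\to\mathcal K$ is a *relaxed field* if the rows of $I-Q$ belong to $H_N(\operatorname{div})$. Equivalently, $\operatorname{div}Q\in L^2$ and
$$
\int_\Omega(I-Q):\nabla v=\int_\Omega\operatorname{div}Q\cdot v\qquad\forall v\in\mathcal T^d. \tag{2.2}
$$
A relaxed field *in an open set* $U\subset\mathbb R^d$ is defined in the same way on $\Omega\cap U$, with test fields supported in $U$.

To a map $Q:\Omega\to\mathcal K$ we associate the matrix field
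$$P=I-\frac{Q}{1+d_N}.$$
For $Q=n\otimes n$, formula (1.3) reads $\phi=P\psi$.

**Lemma 2.1 (conformity).** *If $Q$ is a relaxed field, then $\psi\mapsto P\psi$ is bounded from $W^{1,\infty}(\Omega)^d$ to $H_N(\operatorname{div})$. A unit field $n$ is conforming if and only if $n\otimes n$ is a relaxed field.*

*Proof.* For a constant vector $b$, we have $(1+d_N)Pb=(I-Q)b+d_Nb$ and $d_Nb\in H_N(\operatorname{div})$. Hence $Q$ is relaxed if and only if $Pb\in H_N(\operatorname{div})$ for every $b$. Both claims follow, because constants are networks and $P\psi=\sum_i\psi_iPe_i$. ∎

*Remark 1 (failure is generic).* Suppose $n$ is not conforming. Fix inner weights for which the neurons $\sigma_j(x)=\sigma(a_j\cdot x+c_j)$ have no common zero in $\overline\Omega$; for the logistic function this is no restriction. The outer weights for which $P\psi\in H_N(\operatorname{div})$ form a linear subspace. It is a proper subspace, since otherwise $(\sum_j\sigma_j^2)Pb$, and hence $Pb$, would be admissible for all $b$. Thus almost every choice of outer weights gives an inadmissible flux.

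The next lemma is a standard fact about normal traces [1, 7]. We include its short proof.

**Lemma 2.2 (boundary values).** *Let $S$ be a bounded matrix field with $\operatorname{div}S\in L^2(\Omega)$. There is $\gamma S\in L^\infty(\partial\Omega)^d$ such that*
$$\int_\Omega S:\nabla v+\operatorname{div}S\cdot v=\int_{\partial\Omega}\gamma S\cdot v$$
*for all smooth $v$. In a chart where $\Omega=\{(y,t):t>g(y)\}$, the field $\gamma S$ is the weak-$*$ limit, as $\varepsilon\to0$, of*
$$\frac1\varepsilon\int_0^\varepsilon S(y,g(y)+s)\,\nu(y)\,ds .$$

*Proof.* By a partition of unity, we may assume that $v$ is supported in a chart. The volume integral does not change if we multiply $v$ by $(1-(t-g(y))/\varepsilon)_+$, because the difference lies in $H_0^1(\Omega)^d$. In the strip $0<t-g<\varepsilon$, this factor has gradient $\varepsilon^{-1}(1+|\nabla g|^2)^{1/2}\nu$. The terms in which it is not differentiated tend to zero. Hence the averages converge when tested against smooth fields. They are uniformly bounded, so they converge weakly-$*$. ∎

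If $n$ is conforming, then $\gamma(I-n\otimes n)=0$ on $\Gamma_N$. Testing against $\nu$, we find that $\varepsilon^{-1}\int_0^\varepsilon(1-(n\cdot\nu)^2)\,ds\to0$ in $L^1_{loc}(\Gamma_N)$. In this sense, $n=\pm\nu$ on $\Gamma_N$.

**Lemma 2.3 (gluing).** *If there is a relaxed field in a neighborhood of each point of $\overline{\Gamma_N}$, then there is one in $\Omega$.*

*Proof.* Cover $\overline{\Gamma_N}$ by finitely many such neighborhoods $U_i$, with fields $Q_i$. Take nonnegative $\theta_i\in C_c^\infty(U_i)$ such that $\theta_0=1-\sum_{i\ge1}\theta_i$ is nonnegative and vanishes near $\overline{\Gamma_N}$. Set $Q_0=I/d$. The rows of each $\theta_i(I-Q_i)$ lie in $H_N(\operatorname{div})$, so $\sum_{i\ge0}\theta_iQ_i$ is relaxed. ∎

## 3. Analysis of the flux classes

The analysis has three ingredients. Convex duality characterizes the existence of relaxed fields. For $d\ge3$, convex integration turns a relaxed field into a unit field. Finally, an elliptic estimate yields density even though this unit field may be very rough. Throughout, $\eta_\delta$ is a standard nonnegative mollifier supported in $B(0,\delta)$.

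### 3.1. A trace inequality

We set
$$\Phi(v)=\int_\Omega\operatorname{div}v-\lambda_{\max}(\mathcal Ev),$$
so that (1.4) reads $\Phi(v)\le C\|v\|_{L^2(\Omega)}$.

**Lemma 3.1 (duality).** *Every relaxed field $Q$ satisfies*
$$\Phi(v)\le\int_\Omega\operatorname{div}Q\cdot v\qquad\forall v\in\mathcal T^d. \tag{3.1}$$
*Conversely, if (1.4) holds on $\mathcal T^d$, then there is a relaxed field.*

*Proof.* Inequality (3.1) follows from (2.2), because $Q:\nabla v\le\lambda_{\max}(\mathcal Ev)$ for $Q\in\mathcal K$.

For the converse, consider the continuous sublinear functional
$$p(E,w)=\int_\Omega\lambda_{\max}(E)+C\|w\|_{L^2(\Omega)}$$
on $L^1(\Omega;\mathbb R^{d\times d}_{\rm sym})\times L^2(\Omega)^d$. By (1.4), it dominates the linear functional $(\mathcal Ev,v)\mapsto\int_\Omega\operatorname{div}v$, defined for $v\in\mathcal T^d$. The Hahn–Banach theorem gives an extension dominated by $p$. This extension is bounded, so it has the form $\int_\Omega Q:E+h\cdot w$, with $Q$ bounded and symmetric and $h\in L^2$.

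Taking $w=0$ and localizing, we get $Q(x):E_0\le\lambda_{\max}(E_0)$ for a.e. $x$ and all symmetric $E_0$. The choices $E_0=\pm I$ and $E_0=-\xi\otimes\xi$ show that $Q(x)\in\mathcal K$. The extension property says that $\int_\Omega(I-Q):\nabla v=\int_\Omega h\cdot v$ on $\mathcal T^d$. This is (2.2), with $\operatorname{div}Q=h$. ∎

### 3.2. Construction of unit fields

The next proof follows the convex integration scheme of De Lellis and Székelyhidi [11]; see also [8] for the stationary Euler equations.

**Lemma 3.2 (from relaxed fields to unit fields).** *Let $d\ge3$. If there is a relaxed field, then there is a conforming field $n$ with $\operatorname{div}(n\otimes n)\in C^\infty(\Omega)^d$.*

*Proof.* We first regularize. Let $Q$ be relaxed, and let $\{\theta_j\}\subset C_c^\infty(\Omega)$ be a locally finite partition of unity. Set
$$Q_0=\sum_j\theta_j\big[(1-\delta_j)\,Q*\eta_{\delta_j}+\delta_jI/d\big].$$
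We take $\delta_j>0$ so small that the $j$-th term differs from $\theta_jQ$ by at most $2^{-j}$ in $H(\operatorname{div})$. These differences have compact support, so $Q_0$ is relaxed. It is also smooth and positive definite in $\Omega$.

We next construct perturbations. For $\xi\in\mathbb R^d$, let $\Pi(\xi)=|\xi|^2I-\xi\otimes\xi$. For a symmetric matrix $W$, let
$$\mathcal S(\xi)W=\Pi W\Pi-\frac{\Pi:W}{d-1}\,\Pi .$$
This matrix is symmetric and traceless, and it annihilates $\xi$. It equals $W$ if $|\xi|=1$, $W\xi=0$ and $\operatorname{tr}W=0$. In particular, the fourth-order operator $\mathcal S(\nabla)$ produces symmetric, traceless, divergence-free fields.

Let $Q':\Omega\to\mathcal K$ be smooth and positive definite, and write $\lambda_2$ for the second largest eigenvalue. Given a point $x_i$, choose orthonormal eigenvectors $p_i,q_i,\xi_i$ of $Q'(x_i)$, the first two corresponding to the two largest eigenvalues. This is where we use $d\ge3$. The matrix
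$$W_i=\tfrac12\lambda_2(Q'(x_i))\,(p_i\otimes p_i-q_i\otimes q_i)$$
satisfies $W_i\xi_i=0$ and $Q'(x_i)\pm W_i\ge Q'(x_i)/2$.

On compact subsets of $\Omega$, the field $Q'$ is uniformly continuous and uniformly positive definite. We can therefore choose finitely many disjoint small cubes with centers $x_i$, and cutoffs $0\le\chi_i\le1$ supported in them, with two properties. First, $Q'\pm W_i\ge Q'(x_i)/4$ on the $i$-th cube. Second,
$$\sum_i\lambda_2(Q'(x_i))^2\int\chi_i^2\ge\frac34\int_\Omega\lambda_2(Q')^2 .$$
Now define
$$Z_k=k^{-4}\sum_i\mathcal S(\nabla)\big(\chi_i\cos(k\xi_i\cdot x)W_i\big)=\sum_i\chi_i\cos(k\xi_i\cdot x)W_i+O(1/k),$$
where the error is uniform and supported in the cubes. Then $Z_k\rightharpoonup0$ in $L^2$. For large $k$, the field $Q'+Z_k$ is positive definite and $\|Z_k\|_{L^2}^2\ge\frac18\int_\Omega\lambda_2(Q')^2$.

Starting from $Q_0$ and iterating, we obtain smooth positive definite relaxed fields $Q_j$, all with the same divergence, such that
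$$\|Q_{j+1}-Q_j\|_{L^2}^2\ge\frac18\int_\Omega\lambda_2(Q_j)^2,\qquad |(Q_{j+1}-Q_j,Q_i)_{L^2}|\le2^{-j}\quad(i\le j).$$
The numbers $\|Q_j\|_{L^2}^2$ are bounded and decrease by at most $2^{1-j}$ at step $j$, so they converge. For $l>i$, we have
$$\|Q_l-Q_i\|_{L^2}^2\le\|Q_l\|_{L^2}^2-\|Q_i\|_{L^2}^2+2^{2-i}.$$
Hence $Q_j$ converges in $L^2$ to a relaxed field $Q_\infty$, with $\operatorname{div}Q_\infty=\operatorname{div}Q_0$ and $\lambda_2(Q_\infty)=0$ a.e. It follows that $Q_\infty=n\otimes n$, where $n$ is the normalized first nonzero column of $Q_\infty$. By Lemma 2.1, $n$ is conforming. ∎

### 3.3. Approximation properties

If $n$ is rough, then so is $P^{-1}\phi$, and we cannot simply approximate it in $H^1$. Instead, we use that $|I-P|\le(1+d_N)^{-1}<1$ in $\Omega$. This is a condition of Cordes type [10], and it gives $H^2$ estimates without continuity of the coefficients.

**Lemma 3.3 (density).** *Let $Q$ be a relaxed field such that either $Q\in H^1(\Omega)$ or $\operatorname{div}Q\in L^\infty_{loc}(\Omega)$. Then the fields $P\psi$, with $\psi$ a network, are dense in $H_N(\operatorname{div})$.*

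*Proof.* Let $X$ be the closure of these fields. It is a linear subspace and, by Lemma 2.1, it contains $P\psi$ for every smooth $\psi$. We first show that it contains every $\phi\in C_c^\infty(\Omega)^d$. We shall use the formula
$$\operatorname{div}(P\psi)=P:\nabla\psi+\operatorname{div}P\cdot\psi. \tag{3.2}$$

If $Q\in H^1(\Omega)$, then $\psi=P^{-1}\phi$ is a compactly supported field in $H^1\cap L^\infty$. Its mollifications are uniformly bounded and converge in $H^1$ and a.e. By (3.2), $\phi\in X$.

Assume now that $\operatorname{div}Q\in L^\infty_{loc}(\Omega)$. By (3.2), $X$ contains $P\psi$ for every compactly supported $\psi\in H^1(\Omega)^d$. Take cutoffs $\chi,\chi'\in C_c^\infty(\Omega;[0,1])$, with $\chi=1$ on $\operatorname{supp}\phi$ and $\chi'=1$ on $\operatorname{supp}\chi$. The field $\tilde P=I-\chi'Q/(1+d_N)$ is defined on $\mathbb R^d$ and has bounded divergence. Moreover, $|I-\tilde P|\le\theta$ for a constant $\theta<1$.

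For $\tau>0$, consider the operator
$$\mathcal Ah=\tau^2h-\operatorname{div}(\tilde P\nabla h)=(\tau^2-\Delta)h+(I-\tilde P):D^2h-\operatorname{div}\tilde P\cdot\nabla h .$$
By Plancherel's theorem, the last two terms together have $L^2$ norm at most
$$\Big(\theta+\frac{\|\operatorname{div}\tilde P\|_{L^\infty}}{2\tau}\Big)\|(\tau^2-\Delta)h\|_{L^2}.$$
We fix $\tau$ so large that the factor in parentheses is less than one. Then $\mathcal A:H^2(\mathbb R^d)\to L^2(\mathbb R^d)$ is invertible.

Choose $\psi_j\in C_c^\infty(\mathbb R^d)^d$ such that $r_j=\phi-\tilde P\psi_j\to0$ in $L^2$. Since $\operatorname{div}r_j\in L^2$, there is $h_j\in H^2$ with $\mathcal Ah_j=-\operatorname{div}r_j$. Testing with $h_j$ gives
$$\tau^2\|h_j\|_{L^2}^2+(1-\theta)\|\nabla h_j\|_{L^2}^2\le\|r_j\|_{L^2}\|\nabla h_j\|_{L^2},$$
so $h_j\to0$ in $H^1$. Moreover,
$$\operatorname{div}\big(\tilde P(\psi_j+\nabla h_j)\big)=\operatorname{div}\phi+\tau^2h_j .$$
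Thus $\tilde P(\psi_j+\nabla h_j)\to\phi$ in $H(\operatorname{div})$. Multiplying by $\chi$, we see that the fields $P\chi(\psi_j+\nabla h_j)\in X$ converge to $\phi$.

It remains to treat the boundary. Any continuous functional on $H_N(\operatorname{div})$ has the form $\phi\mapsto\int_\Omega F\cdot\phi+w\operatorname{div}\phi$, with $F$ and $w$ in $L^2$. Suppose it vanishes on $X$. By the first part of the proof, $w\in H^1(\Omega)$ and $F=\nabla w$. Approximating $w$ by smooth functions and using Lemma 2.2, we obtain
$$\int_{\partial\Omega}w\,\gamma P\cdot\psi=0\quad\text{for all smooth }\psi.$$
Since $P\ge\frac{d_N}{1+d_N}I$, the same lemma gives $\nu\cdot\gamma P\ge\frac{d_N}{1+d_N}$ a.e. Hence $w=0$ a.e. on $\partial\Omega\setminus\overline{\Gamma_N}$, and $w\in H^1_D$ by (2.1). The functional therefore vanishes on all of $H_N(\operatorname{div})$. ∎

We can now state the main result of this section.

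**Theorem 3.1 (existence of normal fields).** *Let $d\ge3$. The following are equivalent:*

1. *there is a conforming field;*
2. *inequality (1.4) holds for some $C$ and all $v\in\mathcal T^d$;*
3. *there is a relaxed field;*
4. *there is a complete field.*

*Proof.* Lemmas 2.1 and 3.1 give $1\Rightarrow2\Rightarrow3$. Lemmas 3.2 and 3.3 give $3\Rightarrow4$. A complete field is conforming by definition. ∎

### 3.4. Convergence of the method

Assume that the weak form of (1.1) is uniquely solvable for every right-hand side in the dual of $H^1_D$. Let $q_0=(u_0,\phi_0)$ be the solution. By [6], $\mathcal L(q)$ is equivalent to $\|q-q_0\|^2_{H^1\times H(\operatorname{div})}$ on $H^1_D\times H_N(\operatorname{div})$.

As in [3], let $q_\Theta=(d_Dv_\Theta,P\psi_\Theta)$, where the networks $v_\Theta,\psi_\Theta$ have width $k$ and parameters $\Theta$. Let $\mathcal L_J$ be the Monte Carlo approximation of $\mathcal L$ based on the first $J$ terms of a sequence of independent uniform points in $\Omega$. The following result extends [3, Theorem 3.2] to rough normal fields.

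**Corollary 3.1 (convergence).** *Let $n$ be complete and $\varepsilon>0$. There are $k$ and $R$ such that, almost surely, for all large $J$, every minimizer of $\mathcal L_J(q_\Theta)$ over $|\Theta|\le R$ satisfies $\|q_\Theta-q_0\|_{H^1\times H(\operatorname{div})}\le\varepsilon$.*

*Proof.* The functions $d_Dv$, with $v$ a network, are dense in $H^1_D$, because $w/d_D$ is Lipschitz for every $w\in\mathcal T$. By completeness, given $\delta>0$, we can choose $k$ and $R$ such that $\min_{|\Theta|\le R}\mathcal L(q_\Theta)<\delta$.

On this compact set of parameters, the integrand of $\mathcal L(q_\Theta)$ is continuous in $\Theta$. It is bounded by the integrable function $C(1+f^2+|\operatorname{div}(n\otimes n)|^2)$. Under these conditions, the strong law of large numbers holds uniformly in $\Theta$ [17]. Almost surely, the discrete minimizers therefore satisfy $\mathcal L(q_\Theta)<2\delta$ for large $J$. We conclude by taking $\delta$ small. ∎

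## 4. Geometric criteria

For a relatively open set $\Gamma\subset\partial\Omega$, we write $\nu\in H^{1/2}(\Gamma)$ if $\nu$ agrees on $\Gamma$ with the trace of a field in $H^1(\Omega)^d$. By the trace theorem, $\nu$ is of class $H^{1/2}$ near a point if and only if
$$\iint\frac{|\nu(x)-\nu(x')|^2}{|x-x'|^d}\,dS(x)\,dS(x')<\infty \tag{4.1}$$
on a boundary neighborhood of that point. This fails at a planar corner and at an edge with dihedral angle different from $\pi$.

### 4.1. Planar domains

**Theorem 4.1 (planar domains).** *Let $d=2$. If there is a conforming field, then $\nu\in H^{1/2}(\Gamma_N)$. Conversely, if $\nu\in H^{1/2}(\Gamma_N)$, then there is a complete field.*

A Lipschitz Jordan curve has its normal in $H^{1/2}$ precisely when it is a Weil–Petersson curve; see [4].

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$. Since $\Omega$ is Lipschitz, there is a smooth field $\omega$, of unit length near $\partial\Omega$, such that $\nu=\omega e^{i\vartheta}$ with $|\vartheta|\le\vartheta_0<\pi/2$. Each of $\nu$, $\nu^2$ and $\vartheta$ is a Lipschitz function of $x$ and of either of the other two. Thus all three belong to $H^{1/2}(\Gamma_N)$ as soon as one does.

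Let $n$ be conforming and set $z=n^2$. The entries of $n\otimes n$ are $(1\pm\operatorname{Re}z)/2$ and $(\operatorname{Im}z)/2$, whence
$$\operatorname{div}(n\otimes n)=\tfrac12(\partial_1-i\partial_2)z .$$
The operator on the right is elliptic, so $z\in H^1_{loc}(\Omega)$. Since $|z|=1$, we have $\partial_jz=i\alpha_jz$ with $\alpha_j$ real. Therefore $|\nabla z|=2|\operatorname{div}(n\otimes n)|$ pointwise, and $z\in H^1(\Omega)$. By (2.2), the trace of $n\otimes n$ on $\Gamma_N$ is a rank-one orthogonal projection that fixes $\nu$. Hence $z=\nu^2$ on $\Gamma_N$, which proves the first claim.

Conversely, suppose that $\vartheta|_{\Gamma_N}$ has an extension $\tilde\vartheta\in H^1(\Omega)$. By inserting full turns along an arc of $\Gamma_D$, we modify $\omega|_{\partial\Omega}$ into a Lipschitz map to $\mathbb S^1$ of total degree zero. Such a map has a continuous extension $\overline\Omega\to\mathbb S^1$ and hence, by smoothing and normalization, a Lipschitz extension $\tilde\omega$. The unit field $n=\tilde\omega e^{i\tilde\vartheta}$ belongs to $H^1(\Omega)$ and equals $\nu$ on $\Gamma_N$. It is complete by Lemmas 2.1 and 3.3. ∎

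### 4.2. Convex and concave boundaries

We say that $\Omega$ is *convex near* $x_0\in\partial\Omega$ if its intersection with some ball centered at $x_0$ is convex. At such points, we can construct test fields for which $\Phi$ detects the oscillation of the normal.

**Lemma 4.1 (test fields).** *Let $\Omega$ be convex near $x_0$ and let $L\ge1$. There are $c,C>0$ with the following property. For each $z\in\Omega$ close enough to $x_0$, and $r=\operatorname{dist}(z,\partial\Omega)$, there is $v_z\in C_c^1(B(z,Cr))^d$ such that*
$$|v_z|+r|\nabla v_z|\le C,\qquad \Phi(v_z)\ge c\,r^{d-1}\operatorname*{osc}_{\partial\Omega\cap B(z,Lr)}\nu .$$

*Proof.* Let $D$ be the convex intersection of $\Omega$ with a ball around $x_0$. Since $D$ contains a ball, its supporting normals at points near $x_0$ lie in a cone of half-angle less than $\pi/2$. Hence there is $\kappa\in(0,1]$ such that, for any two of them $\nu_1,\nu_2$, the component of $\nu_1$ orthogonal to $\nu_2$ has length at least $\kappa|\nu_1-\nu_2|$. We set $\Lambda=4(L+1)/\kappa$.

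We rescale so that $r=1$. We use coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $z=(0,1)$ and the origin is a nearest boundary point. Then $B(z,1)\subset D\subset\{t>0\}$. Define
$$q=(1-t)_+^2-\frac{|y|^2}{16\Lambda^2},\qquad\zeta=q_+^3,\qquad v=(-\nabla_y\zeta,\ \partial_t\zeta).$$
The field $v$ is $C^1$. We cut it off in $\{-1<t<0\}$, so that its support is bounded. For $z$ close to $x_0$, the sets $\Omega$ and $D$ coincide on this support.

In $\{t>0\}$, the matrix $\mathcal Ev$ is block diagonal, with blocks $-D_y^2\zeta$ and $\partial_t^2\zeta$. Moreover,
$$\partial_t^2\zeta\,I+D_y^2\zeta=6q_+\big((\partial_tq)^2I+\nabla_yq\otimes\nabla_yq\big)+6q_+^2\Big(1-\frac1{16\Lambda^2}\Big)I\ge0 .$$
Thus $\lambda_{\max}(\mathcal Ev)=\partial_t^2\zeta$ and $\Phi(v)=-\int_D\Delta_y\zeta$. For $0<t<1$, the slice of $D$ at height $t$ is convex and contains $y=0$. Let $R(t,\omega)$, $\omega\in\mathbb S^{d-2}$, be its radial function. Integration in polar coordinates gives
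$$\Phi(v)=\frac3{8\Lambda^2}\int_{\mathbb S^{d-2}}\int_0^1q_+(R\omega,t)^2\,R^{d-1}\,dt\,d\omega. \tag{4.2}$$

Let $h(\omega)=\min\{\frac12,\ \inf\{t:(\Lambda\omega,t)\in D\}\}$, and suppose $h/2<t<h$. Then $R\le\Lambda$, so $q(R\omega,t)\ge3/16$. We also have $R\ge1/2$. If $h=1/2$, this follows from $B(z,1)\subset D$. If $h<1/2$, it holds because $(\Lambda\omega/2,t)$ is the midpoint of $(\Lambda\omega,h)\in\overline D$ and $(0,2t-h)\in D$. Consequently, (4.2) yields
$$\Phi(v)\ge c\int_{\mathbb S^{d-2}}h(\omega)\,d\omega. \tag{4.3}$$

Finally, let $(y,t)\in\partial\Omega\cap B(z,L)$ have normal $\nu=(\nu',\nu_d)$, and put $\beta=|\nu+e_d|$. Then $\kappa\beta\le|\nu'|\le\beta$ and $\nu_d\le\beta$. Suppose that $\omega\cdot\nu'\ge|\nu'|/2$ and $(\Lambda\omega,s)\in D$. The supporting hyperplane at $(y,t)$ gives
$$\tfrac12\Lambda\kappa\beta-s\le\Lambda\,\omega\cdot\nu'+s\nu_d\le y\cdot\nu'+t\nu_d\le(2L+1)\beta,$$
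and therefore $s\ge\beta$. Since $\beta\le2$, we have $h\ge\beta/4$ on a fixed fraction of the sphere. By (4.3), $\Phi(v)\ge c|\nu+e_d|$. The claim follows by taking the supremum over $(y,t)$ and scaling back. ∎

We now turn to the other side of a convex surface. A compact set $K$ has *positive reach* if every point within some fixed distance of $K$ has a unique nearest point in $K$. Compact convex sets have this property.

**Lemma 4.2 (exterior of a set of positive reach).** *Let $d\ge3$, and suppose that $\Omega$ coincides near $x_0\in\partial\Omega$ with the complement of a compact set $K$ of positive reach. Then there is a relaxed field in a neighborhood of $x_0$.*

*Proof.* We build a divergence-free field whose trace differs from one by a term of second order in the curvatures. We then regularize it and divide by its trace.

*Step 1: curvature bounds.* Let $\rho=\operatorname{dist}(\cdot,K)$ and $e=\nabla\rho$. We use the following consequences of [13, Theorem 4.8], valid for small $t_0>0$. The field $e$ is locally Lipschitz in $\{0<\rho<2t_0\}$ and constant along normal segments. For $0<t\le t_0$, the map $y\mapsto y-(t_0-t)e(y)$ is a bi-Lipschitz bijection from the compact $C^{1,1}$ hypersurface $\{\rho=t_0\}$ onto $\{\rho=t\}$.

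The principal curvatures $k_1,\dots,k_{d-1}$ of $\{\rho=t_0\}$ are bounded. They satisfy $k_i\le1/t_0$, because $\rho^2-|x|^2$ is concave. The Jacobian of the above map is $\prod_iJ_i$, with $J_i=1-(t_0-t)k_i>0$. At the image point, the matrix
$$M=D^2(\rho^2/2)=e\otimes e+\rho\nabla e$$
has eigenvalue $1$ in the direction $e$ and tangential eigenvalues $\mu_i=tk_i/J_i$. In particular, $-C\rho\le\mu_i\le1$.

Let $s_1=\sum_i\mu_i$ and $s_2=\sum_{i<l}\mu_i\mu_l$. In the area formula, the Jacobian cancels the denominators of $\mu_i$ and of $\mu_i\mu_l$ for $i\ne l$. Hence, for a.e. $t\le t_0$,
$$|\{\rho=t\}|\le C,\qquad\int_{\{\rho=t\}}|\mu|\le Ct,\qquad\int_{\{\rho=t\}}|s_2|\le Ct^2. \tag{4.4}$$

*Step 2: a divergence-free field.* Consider the Newton tensors
$$T_1=(\operatorname{tr}M)I-M,\qquad T_2=\tfrac12\big((\operatorname{tr}M)^2-|M|^2\big)I-MT_1 .$$
They are divergence-free for the Hessian of a smooth function [23], as direct differentiation shows. By mollification, the same holds for a bounded Hessian. Thus
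$$G=I-T_1+\frac{d-1}{d-2}\,T_2$$
is bounded and divergence-free in $\{0<\rho<t_0\}$. Its normal and tangential eigenvalues are
$$1-s_1+\frac{d-1}{d-2}\,s_2\qquad\text{and}\qquad\frac{s_1^{(i)}+(d-1)s_2^{(i)}}{d-2},$$
where the superscript means that $\mu_i$ is omitted.

These polynomials are nonnegative on $[0,1]^{d-1}$. For the first one, note that $1-s_1+s_2$ is affine in each variable and equals $(l-1)(l-2)/2\ge0$ at a vertex with $l$ entries equal to one. Since $\mu$ lies within distance $C\rho$ of this cube, we obtain
$$G\ge-C\rho I,\qquad\operatorname{tr}G=1+(d-1)s_2\ge1-C\rho,\qquad|G-e\otimes e|\le C|\mu|. \tag{4.5}$$

*Step 3: regularization.* Fix $j_0\ge1$ with $2^{2-j_0}<t_0$. For $j\ge j_0$, let
$$E_j=\{2^{-j-1}<\rho<2^{-j+1}\},\qquad E_j^*=\{2^{-j-2}<\rho<2^{-j+2}\}.$$
By (4.4), the coarea formula and the boundedness of $\mu$,
$$\|\mu\|_{L^2(E_j^*)}\le C2^{-j},\qquad\|s_2\|_{L^2(E_j^*)}\le C2^{-3j/2}. \tag{4.6}$$
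Recall that $|\nabla e|=|\mu|/\rho$. For every real $k\ge j+2$, it follows that
$$\|G*\eta_{2^{-k}}-e\otimes e\|_{L^2(E_j)}\le\|G-e\otimes e\|_{L^2(E_j^*)}+C2^{-k}\|\nabla e\|_{L^2(E_j^*)}\le C2^{-j}. \tag{4.7}$$

With one mollification scale per layer, (4.7) would only bound the cost of gluing by a constant on each layer, which is not summable. We therefore average over many scales and define
$$G_j=\frac4j\int_{j+2}^{5j/4+2}G*\eta_{2^{-k}}\,dk .$$
The probability measures in $k$ used for $j$ and $j+1$ differ by at most $C/j$ in total variation. Subtracting $e\otimes e$ inside both integrals and using (4.7), we get
$$\|G_j-G_{j+1}\|_{L^2(E_j)}\le C2^{-j}/j .$$

Let $\theta_j$ be the piecewise linear hat functions of $\rho$ with nodes $2^{-j}$. Set $\tilde G=\sum_{j\ge j_0}\theta_jG_j$ in $V=\{0<\rho<2^{-j_0}\}$. This field is bounded and locally Lipschitz. On $E_j\cap E_{j+1}$ we have $\operatorname{div}\tilde G=(G_j-G_{j+1})\nabla\theta_j$, and all the mollification radii involved are at least $c\,2^{-5j/4}$. Using (4.5) and (4.6) for the trace, we obtain
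$$\|\operatorname{div}\tilde G\|_{L^2(E_j\cap E_{j+1})}\le\frac Cj,\qquad\|\nabla\operatorname{tr}\tilde G\|_{L^2(E_j\cap E_{j+1})}\le C\,2^{5j/4}\,2^{-3j/2}.$$
Both bounds are square summable. Thus $\operatorname{div}\tilde G\in L^2(V)$ and $\operatorname{tr}\tilde G\in H^1(V)$.

*Step 4: normalization and boundary condition.* By (4.5), for large $C_0$ the field $\hat G=\tilde G+C_0\rho I$ is positive semidefinite and has trace at least one. Hence $Q=\hat G/\operatorname{tr}\hat G$ takes values in $\mathcal K$, and $\operatorname{div}Q\in L^2(V)$. By (4.7),
$$\|Q-e\otimes e\|_{L^2(E_j\cap E_{j+1})}\le C2^{-j}.$$

Let $v$ be a smooth field supported near $x_0$, and let $\chi_j=\min\{1,(2^{j+1}\rho-1)_+\}$. Identity (2.2) holds for $\chi_jv$, which has compact support in $\Omega$. Since $(I-e\otimes e)\nabla\chi_j=0$, the term containing $\nabla\chi_j$ is at most
$$C\,2^j\,|E_j|^{1/2}\,2^{-j}\le C2^{-j/2}.$$
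Letting $j\to\infty$ gives (2.2) for $v$. ∎

**Theorem 4.2 (convex and concave boundaries).** *Let $d\ge3$.*

*(a) If there is a conforming field, then $\nu$ is of class $H^{1/2}$ near every point of $\Gamma_N$ near which $\Omega$ is convex.*

*(b) Suppose that, near each point of $\overline{\Gamma_N}$, either $\nu$ is of class $H^{1/2}$ or $\Omega$ coincides with the complement of a compact set of positive reach. Then there is a complete field.*

*Proof.* (a) Let $x_0$ be such a point, and let $g$ be the Hardy–Littlewood maximal function of $|\operatorname{div}(n\otimes n)|\mathbf 1_\Omega$. Then $g\in L^2(\mathbb R^d)$. By mollification, (3.1) applies to the fields $v_z$ of Lemma 4.1. Writing $r(z)=\operatorname{dist}(z,\partial\Omega)$, we obtain
$$\operatorname*{osc}_{\partial\Omega\cap B(z,Lr(z))}\nu\le C\,r(z)\,g(z)\qquad\text{for }z\text{ near }x_0. \tag{4.8}$$

Let $x,x'$ be boundary points near $x_0$, and let $\ell=|x-x'|$. By the interior cone property, $\Omega\cap B(x,\ell)$ contains a ball of radius $c\ell$ on which $c\ell\le r(z)\le\ell$. For $z$ in this ball and $L=3/c$, both points lie in $B(z,Lr(z))$. Averaging the square of (4.8) over the ball gives
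$$\frac{|\nu(x)-\nu(x')|^2}{|x-x'|^d}\le C\int_\Omega r(z)^{2-2d}\,g(z)^2\,\mathbf 1_{\{x,x'\in B(z,Lr(z))\}}\,dz .$$
We integrate in $x$ and $x'$. Since $\partial\Omega\cap B(z,Lr)$ has measure at most $Cr^{d-1}$, the integral (4.1) is bounded by $C\|g\|_{L^2}^2$.

(b) Suppose that $\nu$ agrees near a point with the trace of $m\in H^1(\Omega)^d$. By truncation, we may assume $|m|\le1$. Then $m\otimes m+(1-|m|^2)I/d$ is a relaxed field near that point. At the remaining points we use Lemma 4.2. We conclude by Lemma 2.3 and Theorem 3.1. ∎

### 4.3. Polyhedra

Assume now that $\partial\Omega$ is a finite simplicial complex. We call its $(d-1)$-simplices *faces* and its $(d-2)$-simplices *edges*. Since $\Omega$ is Lipschitz, each edge belongs to exactly two faces. We assume that $\Gamma_D$ is a union of closed faces, and we call the other faces Neumann faces. An edge is *convex* if its dihedral angle, measured inside $\Omega$, is less than $\pi$.

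**Theorem 4.3 (polyhedra).** *Let $d\ge3$. There is a conforming field, or equivalently a complete one, if and only if no two Neumann faces meet at a convex edge.*

*Proof.* Necessity follows from Theorem 4.2(a), applied at a relatively interior point of the edge.

For sufficiency, we first consider a wedge with angular variable $0<\vartheta<\alpha$, where $\pi<\alpha<2\pi$. Let $\nu_1,\nu_2$ be the normals of its two sides, and let $\tau$ be a unit vector parallel to its edge. Define
$$n=\begin{cases}\nu_1,&0<\vartheta<\pi/2,\\ \tau,&\pi/2<\vartheta<\alpha-\pi/2,\\ \nu_2,&\alpha-\pi/2<\vartheta<\alpha.\end{cases} \tag{4.9}$$
At each of the two interfaces, both adjacent values of $n$ are tangent to the interface. Therefore $\operatorname{div}(n\otimes n)=0$ in the sense of distributions, and $n\otimes n$ is a relaxed field for the wedge.

Let $\Sigma$ be the union of the simplices of dimension at most $d-3$, and let $\delta=\operatorname{dist}(\cdot,\Sigma)$. Three distinct faces can only intersect within $\Sigma$, and the same is true of two faces without a common edge. The distance to a nonempty intersection of finitely many simplices is bounded by a constant times the largest distance to one of them. Hence there is $c>0$ such that, for $x\in\overline\Omega\setminus\Sigma$, the ball $B(x,c\delta(x))$ meets at most one face, or exactly two faces with a common edge. In this ball, $\Omega$ coincides with the whole space, a half-space or a wedge.

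Each such ball carries a divergence-free relaxed field:

- if it meets no Neumann face, we take $I/d$;
- if it meets one Neumann face, or two coplanar ones, we take the constant field $\nu\otimes\nu$;
- otherwise the edge is reentrant, and we use (4.9).

Choose a Whitney partition of unity $\{\theta_i\}$ on $\overline\Omega\setminus\Sigma$, subordinate to these balls, with bounded overlap and $|\nabla\theta_i|\le C/\delta$. Let $Q_i$ be the corresponding fields and set $Q=\sum_i\theta_iQ_i$. Then $Q$ takes values in $\mathcal K$, and $|\operatorname{div}Q|\le C/\delta$. This bound is square integrable because $\Sigma$ has codimension three.

Identity (2.2) holds for test fields vanishing near $\Sigma$. For a general test field, a cutoff at distance $\varepsilon$ from $\Sigma$ produces a gradient term of size $O(\varepsilon^{-1}\varepsilon^3)$, which tends to zero. Thus $Q$ is relaxed, and Theorem 3.1 applies. ∎

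## 5. Examples

The experiments in [3] involve at most one flat Neumann face, for which a constant field is complete. We consider here some less simple geometries.

**Example 5.1 (L-shaped domains).** Let $\Omega_2=(-1,1)^2\setminus[0,1]^2$, with Neumann conditions on the two sides that meet at the origin. By Theorem 4.1, there is no conforming field.

On the prism $\Omega_2\times(0,1)$, with the corresponding two Neumann faces, formula (4.9) becomes
$$n=e_1\ \text{ if }x_2>0,\qquad n=e_2\ \text{ if }x_1>0,\qquad n=e_3\ \text{ if }x_1,x_2<0 .$$
This piecewise constant field is complete by Lemma 3.3, so Corollary 3.1 applies. No field with $n\otimes n\in H^1$ is conforming, because its trace would jump across the edge.

**Example 5.2 (the two sides of a convex surface).** Let $K\subset\mathbb R^d$, $d\ge3$, be a convex body and let $\Gamma_N=\partial K$. If $\Omega$ is a large ball with $K$ removed, then Theorem 4.2 gives a complete field. This holds even if the edges of $K$ are dense in $\partial K$.

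If $\Omega$ is the interior of $K$ with a small ball removed, then a conforming field exists if and only if $\nu\in H^{1/2}(\partial K)$. This can fail for $C^1$ bodies. For instance, let $\partial K$ contain the graph $x_d=g(x_1)$ near the origin, with $g'(s)=\operatorname{sign}(s)\,\big|\log|s|\big|^{-1/2}$. Pairs of points on opposite sides of $\{x_1=0\}$ contribute at least a multiple of $\int_0 ds/(s|\log s|)=\infty$ to (4.1).

**Example 5.3 (trained fields on a cube).** Let $\Omega=(0,1)^d$, $d\ge2$, with Neumann faces $\{x_1=0\}$ and $\{x_2=0\}$. In [3], the normal field is computed by training a network $m$ with the loss
$$\mathcal L_n(m)=\|m-\nu\|_{L^2(\Gamma_N)}^2+\big\||m|^2-1\big\|_{L^2(\Omega)}^2 .$$
We claim that, for small $\varepsilon$,
$$c\log\frac1\varepsilon\le\inf\Big\{\|\operatorname{div}(m\otimes m)\|_{L^2(\Omega)}^2:\ m\text{ a network},\ \mathcal L_n(m)\le\varepsilon\Big\}\le C\log\frac1\varepsilon. \tag{5.1}$$
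Thus, as this training converges, the fluxes (1.3) cannot remain bounded in $H(\operatorname{div})$, even for constant $\psi$ in the unit ball.

For the upper bound, take
$$m=-\frac{(x_2,x_1,0,\dots,0)}{(x_1^2+x_2^2+\delta^2)^{1/2}}.$$
Then $\mathcal L_n(m)\le C\delta$ and $|\nabla m|\le C(x_1^2+x_2^2+\delta^2)^{-1/2}$. It suffices to let $\delta$ be a small multiple of $\varepsilon$ and to approximate $m$ by networks in $C^1(\overline\Omega)$.

For the lower bound, we use $m\otimes m:\nabla v\le|m|^2\lambda_{\max}(\mathcal Ev)$ and integrate by parts. For $v$ vanishing near $\Gamma_D$, this gives
$$\Phi(v)\le\int_\Omega\operatorname{div}(m\otimes m)\cdot v+\int_{\Gamma_N}v\cdot\big(\nu-(m\cdot\nu)m\big)+\int_\Omega(|m|^2-1)\lambda_{\max}(\mathcal Ev).$$
We apply this to $v_z$ from Lemma 4.1, with $L=3$, for $z$ near the center of the edge and $z_1<z_2<2z_1$. Here $r=z_1$, and the oscillation of $\nu$ is $\sqrt2$. If $g$ is the maximal function of $|\operatorname{div}(m\otimes m)|\mathbf 1_\Omega$, we get
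$$c\,r^{d-1}\le C\,r^dg(z)+C\varepsilon^{1/2}/r .$$
Hence $g(z)\ge c/z_1$ whenever $z_1\ge C\varepsilon^{1/(2d)}$. Integrating $g^2$ over this region and using the maximal theorem proves (5.1).

## 6. Concluding remarks

We have characterized the Lipschitz domains on which the Neumann construction (1.3) can be made conforming. On all of them, it can also be made dense, and the method then converges. Discontinuities of $n\otimes n$ beyond those allowed in $H^1$ are of no use in the plane. In higher dimensions, they make reentrant edges and all convex obstacles accessible, but not convex edges.

*Remark 2 (implementation).* Lemma 3.2 is an existence result and does not produce a field suited to computation. However, Lemmas 2.1 and 3.3 and the proof of Corollary 3.1 do not use that $Q$ has rank one. One can therefore use $P=I-Q/(1+d_N)$ directly, with the relaxed fields constructed in Lemma 4.2 and Theorem 4.3.

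At convex edges, the form of $P$ must be changed. The proof of Lemma 3.3 applies to every Lipschitz symmetric matrix field $P$ that is positive definite off $\overline{\Gamma_N}$ and satisfies $P\nu=0$ on $\Gamma_N$. One such field is $P=d_NI$, although it also removes the tangential flux on $\Gamma_N$. In Example 5.3, one can take $P=\operatorname{diag}(x_1,x_2,1,\dots,1)$. Componentwise factors of this kind are used on boxes in [25].

*Remark 3 (scope of the results).* Our negative results concern the trial class. By Remark 1, generic networks give inadmissible fluxes, but special networks may still be admissible. We do not claim that the discrete minimizers must diverge. We have treated homogeneous data, as in the analysis of [3]. Other Neumann data can be included by adding any $H(\operatorname{div})$ lifting to (1.3). Finally, for general Lipschitz boundaries in dimension $d\ge3$, our criterion is the inequality (1.4). We do not know a description of it in terms of curvature beyond the cases of Section 4.
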